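# A Short Proof of the Pincer Sweep Theorems for Defense Against Smart Invaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francos and Bruckstein introduced two pincer processes, circular and spiral, in which an even number of agents with line sensors guard a disk against slower invaders and enlarge it. For both processes, one short argument yields the critical speed, the maximal radius, the number of sweeps and the expansion time. It applies whenever the initial radius exceeds half the sensor length, and it covers arbitrary invader paths. All the circular formulas, the spiral critical speed and the spiral maximal radius are recovered exactly. The printed spiral sweep count and sweep time are recovered in units where the invader speed is 1, and we give their form in arbitrary units. The printed spiral advancement time is incorrect, and we prove a corrected formula.

**Index Terms:** guaranteed search, perimeter defense, pincer sweeps, multi-agent systems.

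## I. Introduction

This paper gives a short, self-contained proof of the maximal expansion theorems of Francos and Bruckstein [1]. A disk of radius $R_0$ is initially free of invaders. The invaders may start anywhere outside it, know the defenders' plan, and move at speed at most $V_T$. An even number $n$ of defenders, each with speed $V_s>V_T$ and a line sensor of length $2r$, sweep back and forth across equal sectors. We assume $R_0>r$.

At a critical speed, the defenders can just restore the disk after each sweep. At higher speeds they gain ground, and the radius approaches a finite limit. The main results of [1], its Theorems 4 and 7, give the number of sweeps and the time needed to come within $\varepsilon$ of that limit.

Our proof follows one quantity. Along an invader's path $x(t)$, the sum $|x(t)|+V_Tt$ never decreases. At or above the critical speed, every sweep raises its infimum over undetected invaders by the same amount: $r$ for a circular sweep and $2r$ for a spiral one. This determines the successive radii, and the total time then telescopes.

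### A. Overview of Related Research

Coordinates that move with the target are classical in the study of barrier patrols, notably Koopman's crossover patrol [2]. McGee and Hedrick [3] guard a disk with paths made of spiral and straight pieces. Francos and Bruckstein treat the confinement of evaders by line sensors in [4], develop pincer sweeps for that problem in [5], and adapt them to defense in [1].

The argument closest to our geometric lemma is due to Boergens [6], who considers one guard with a disk sensor in a straight corridor. His Theorem 2.2 certifies patrols with a separating curve that moves at the intruder's speed. His upper bounds use intruders running along the walls. Lemma 1 below is a polar, line-sensor counterpart of these two ideas, and we claim no priority for them.

### B. Contributions

Theorems 2–7 below carry the numbers of their counterparts in [1]. All comparisons refer to the arXiv text of October 2022. Under the assumptions above:

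- We deduce all six theorems from one lemma and one calculation shared by the two processes. No result from the literature is used.
- We prove Theorems 2–6 of [1] with their formulas unchanged. This includes both the guarantee against all invader paths and the failure of each process below its critical speed.
- We prove Theorem 7 of [1] in corrected form. It cannot hold as printed, because its advancement time can be negative. Its other two formulas agree with ours when $V_T=1$.
- We show that the spiral critical speed is less than $V_{LB}+2V_T$, where $V_{LB}=\pi R_0V_T/(nr)$. In [1] the closeness of these speeds is shown numerically.

Theorem 1 of [1], quoted there from [4], presents $V_{LB}$ as a lower bound for all strategies. We neither use nor reprove that statement. Here $V_{LB}$ serves only as a benchmark.

### C. Paper Organization

Section II specifies the model, and Section III contains the common argument. Sections IV and V substitute the constants of the two processes, which Section VI compares. Section VII concludes. Appendix A checks our spiral formulas against the printed ones and is not needed for the proofs.

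## II. Pincer-Based Defense

Throughout, $n\ge2$ is even, $\alpha=2\pi/n$, $V_s>V_T>0$ and $R_0>r>0$. The last condition is implicit in [1], whose spiral analysis uses $\ln\frac{R_0+r}{R_0-r}$.

Let $D(R)$ be the closed disk of radius $R$ about the origin. An *invader* is a $V_T$-Lipschitz path starting outside $D(R_0)$. It is detected when it touches a sensor. A disk is *clear* at time $t$ if no invader can be in it at that time while still undetected. The *front* is the supremum of the radii of the clear disks $D(R)$.

The sensors are closed radial segments of length $2r$. Their midpoints move at speed $V_s$, are at a common distance from the origin, and lie on the rays at angles

$$2j\alpha\pm\theta(t),\qquad j=1,\dots,n/2 .$$

In a *sweep*, $\theta$ moves continuously and strictly monotonically from one end of $[0,\alpha]$ to the other. In the *advancement* that follows, $\theta$ is fixed and the defenders move outward. The next sweep runs in the opposite direction.

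Each sensor has a *reference point*. A sweep *at radius $R$* is one that starts with the reference points at distance $R$ from the origin. The first sweep is at radius $R_0$.

- In the **circular process**, the reference point is the midpoint. It stays at radius $R$ during the sweep.
- In the **spiral process**, the reference point is the inner tip. Its radius decreases at rate $V_T$ during the sweep.

In a spiral sweep the midpoint has tangential speed $\sqrt{V_s^2-V_T^2}$, so the logarithm of its radius falls by $V_T/\sqrt{V_s^2-V_T^2}$ per radian. That radius therefore goes from $R+r$ to $\lambda(R+r)$, where

$$\lambda=\exp\left(-\frac{\alpha V_T}{\sqrt{V_s^2-V_T^2}}\right).$$

An inner tip may cross the origin, and we then count its radius as negative. The midpoint never does, so any part of a sensor beyond the origin lies in $D(r)$.

Three quantities describe each process.

| | Circular | Spiral |
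|---|---|---|
| Sensor length $g$ outward of the reference point | $r$ | $2r$ |
| Inward speed $u$ during a sweep | $0$ | $V_T$ |
| Duration $\tau(R)$ of a sweep at radius $R$ | $\alpha R/V_s$ | $(1-\lambda)(R+r)/V_T$ |

The two tasks are those of [1].

**Defense task at radius $R$.** Starting with $D(R)$ clear, the defenders repeatedly sweep at radius $R$ and return to that radius. They succeed if $D(R)$ is clear at the start of every sweep. It need not be clear between these moments.

**Expansion task with target $R_{\max}>R_0$.** Each advancement ends when the reference points meet the front or reach $R_{\max}$. When they reach $R_{\max}$, the expansion is complete and the defense task at that radius begins.

### A. Comparison to Related Research

The only earlier proof of these theorems that we know is the one in [1]. It treats the two processes separately. For each, it solves a recurrence for the radii, sums the radii in an appendix, and solves and sums a second recurrence for the sweep times. These steps draw on six appendices of [5]. Detection is justified by considering the most dangerous starting points, with reference to [4].

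We keep the idea of a linear recurrence for the radii from [1] and [5]. The intermediate value theorem replaces the discussion of dangerous points, and the shape of the invaders' region is never needed. Two balances of distance replace the remaining calculations.

## III. A Common Law of Expansion

A sweep at radius $R$ carries the defenders inward by $u\tau(R)$. They are thus back at radius $R$ a time

$$t^*=\left(1+\frac{u}{V_s}\right)\tau(R)$$

after its start. Define the *surplus*

$$\delta(R)=g-V_T\left(1+\frac{u}{V_s}\right)\tau(R).\tag{1}$$

**Lemma 1.** *Let a sweep at radius $R>r$ start at time $0$. Let $t$ be any time from the end of this sweep to the start of the next, and put $w(t)=R+g-V_Tt$.*

*(a) If $\delta(R)\ge0$ and $D(R)$ is clear at time $0$, then $D(w(t))$ is clear at time $t$.*

*(b) If $\rho>\max\{w(t),r\}$, then $D(\rho)$ is not clear at time $t$.*

*Proof.* (a) At each time $s$ of the sweep, every sensor covers the radii

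$$[\,R-V_Ts,\ R+g-V_Ts\,]\tag{2}$$

on its ray. In the spiral process this interval is the sensor itself. In the circular process it lies in $[R-r,R+r]$, because $\delta(R)\ge0$ means $V_T\tau(R)\le r$.

Let $x$ be an invader that is undetected up to time $t$. We claim that at some time $s$ of the sweep it is on the ray of a sensor. This is immediate if it visits the origin. Otherwise its angular distance $\psi\in[0,\alpha]$ from the nearest ray of angle $2j\alpha$ is continuous. Since $\theta$ crosses all of $[0,\alpha]$, the intermediate value theorem gives $\psi(s)=\theta(s)$ for some $s$, which proves the claim.

The function $h(s)=|x(s)|+V_Ts$ is nondecreasing, and $h(0)>R$. At the time just found, the invader is undetected, so (2) excludes $h(s)\in[R,R+g]$. Hence $h(t)\ge h(s)>R+g$, that is, $|x(t)|>w(t)$.

(b) Take a ray that the sensors leave at time $0$. Let an invader run inward along it at speed $V_T$, timed to reach radius $\rho$ at time $t$. At time $0$ its radius is $\rho+V_Tt>R+g$, so it is beyond the outer tips. The same holds at all earlier times, because the tips never move inward faster than $V_T$. In particular, it starts outside $D(R_0)$. During $(0,t]$ no sensor meets its ray outside $D(r)$. It therefore reaches $D(\rho)$ undetected. ∎

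Since $\delta$ is affine and strictly decreasing, there are unique constants $\bar R$ and $q<1$ such that

$$\frac{V_s}{V_s+V_T}\,\delta(R)=(1-q)(\bar R-R)\qquad\text{for all }R.\tag{3}$$

**Theorem 1.** *For either process, the defense task at a radius $R>r$ succeeds if and only if $R\le\bar R$.*

*Suppose also that $q>0$ and $0<\varepsilon<\bar R-R_0$. Then the expansion to $R_{\max}=\bar R-\varepsilon$ takes exactly*

$$N=\left\lceil\frac{\ln\big(\varepsilon/(\bar R-R_0)\big)}{\ln q}\right\rceil\tag{4}$$

*sweeps, and $D(R_{\max})$ is defended from its completion onward. The total times spent advancing and sweeping are*

$$T_{out}=\frac{\bar R-\varepsilon-R_0+u\,T_{sweep}}{V_s},\tag{5}$$

$$T_{sweep}=\frac{NgV_s-(V_s+V_T)(\bar R-R_0)(1-q^N)}{V_T(V_s+u)}.\tag{6}$$

*Proof.* When the defenders are back at radius $R$, we have $w(t^*)=R+\delta(R)$. If $\delta(R)\ge0$, Lemma 1(a) shows that $D(R)$ is clear again, and the cycle can be repeated forever. If $\delta(R)<0$, Lemma 1(b) shows that it is not clear. By (3), this proves the first assertion.

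*1) Number of Sweeps Analysis.* Suppose a sweep starts at a radius $R_i\in(r,\bar R)$ with $D(R_i)$ clear. By Lemma 1, the front during the following advancement is exactly $w(t)$. At time $t^*$ it is $\delta(R_i)$ ahead of the reference points, and this gap closes at speed $V_s+V_T$. Unless the defenders stop at $R_{\max}$ first, they meet the front at

$$R_{i+1}=R_i+\frac{V_s}{V_s+V_T}\,\delta(R_i),\tag{7}$$

and $D(R_{i+1})$ is then clear. By (3), $\bar R-R_{i+1}=q(\bar R-R_i)$. Thus $R_{i+1}\in(R_i,\bar R)$, and by induction

$$\bar R-R_i=q^i(\bar R-R_0).\tag{8}$$

The least $N$ with $R_N\ge\bar R-\varepsilon$ is (4). The $N$th advancement stops at $R_{\max}\le R_N$, so it does not pass the front. Hence $D(R_{\max})$ is clear, and the first assertion applies to it.

*2) Outward Advancement Times Calculation.* In total, the defenders move outward by $V_sT_{out}$ and inward by $uT_{sweep}$. The difference is $R_{\max}-R_0$, which gives (5).

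*3) Sweep Times Calculation.* By (1) and (7),

$$(V_s+V_T)(R_{i+1}-R_i)=gV_s-V_T(V_s+u)\,\tau(R_i).$$

Sum over $i=0,\dots,N-1$. The durations $\tau(R_i)$ add up to $T_{sweep}$, and $R_N-R_0=(\bar R-R_0)(1-q^N)$ by (8). This gives (6). ∎

## IV. Circular Defense Pincer Sweep Process

Here $\delta(R)=r-\alpha V_TR/V_s$, so (3) holds with

$$\bar R=\bar R_c=\frac{nV_sr}{2\pi V_T},\qquad q=q_c=1-\frac{2\pi V_T}{n(V_s+V_T)}.\tag{9}$$

### A. The Defense Task and Critical Speed Analysis

**Theorem 2.** *Under the assumptions of Section II, the circular process defends $D(R_0)$ if and only if*

$$V_s\ge\frac{2\pi R_0V_T}{nr}=2V_{LB}.$$

*Proof.* This is the condition $R_0\le\bar R_c$ of Theorem 1. ∎

### B. The Maximal Expansion Task

**Theorem 3.** *The circular process defends a disk of radius $R>r$ if and only if $R\le nV_sr/(2\pi V_T)$.*

**Theorem 4.** *Under the assumptions of Section II, let $V_s>2V_{LB}$ and $0<\varepsilon<\bar R_c-R_0$. The circular process completes the expansion to $\bar R_c-\varepsilon$ with*

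$$N=\left\lceil\frac{1}{\ln q_c}\,\ln\frac{2\pi V_T\varepsilon}{nV_sr-2\pi R_0V_T}\right\rceil$$

*sweeps, in total time $T_{out}+T_{circular}$, where*

$$T_{out}=\frac{nr}{2\pi V_T}-\frac{R_0+\varepsilon}{V_s},$$

$$T_{circular}=\frac{Nr}{V_T}+\left(\frac{R_0(V_s+V_T)}{V_sV_T}-\frac{rn(V_s+V_T)}{2\pi V_T^2}\right)\left(1-q_c^N\right).$$

*Proof of Theorems 3 and 4.* Apply Theorem 1 with $g=r$, $u=0$ and (9). In Theorem 4 we have $q_c>0$, since $V_s>\alpha V_TR_0/r>\alpha V_T$. ∎

These are formulas (6)–(10) of [1], with the last one factored.

## V. Spiral Defense Pincer Sweep Process

Here $\delta(R)=2r-\frac{V_s+V_T}{V_s}(1-\lambda)(R+r)$, so (3) holds with

$$\bar R=\bar R_s=\frac{2rV_s}{(1-\lambda)(V_s+V_T)}-r,\qquad q=\lambda.\tag{10}$$

### A. The Defense Task and Critical Speed Analysis

**Theorem 5.** *Under the assumptions of Section II, the equation*

$$(R_0+r)(1-\lambda)=\frac{2rV_s}{V_s+V_T}$$

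*has a unique solution $V_s=V_c$ in $(V_T,\infty)$. The spiral process defends $D(R_0)$ if and only if $V_s\ge V_c$.*

*Proof.* As $V_s$ increases over $(V_T,\infty)$, $\lambda$ increases from $0$ to $1$, and $V_s/(V_s+V_T)$ increases from $1/2$ to $1$. So $\bar R_s$ increases continuously and strictly from $0$ to $\infty$. The equation says $\bar R_s=R_0$, and Theorem 1 applies. ∎

### B. The Maximal Expansion Task

**Theorem 6.** *The spiral process defends a disk of radius $R>r$ if and only if $R\le\bar R_s$, with $\bar R_s$ as in (10).*

**Theorem 7 (corrected form).** *Under the assumptions of Section II, let $V_s>V_c$ and $0<\varepsilon<\bar R_s-R_0$. The spiral process completes the expansion to $\bar R_s-\varepsilon$ with*

$$N=\left\lceil\frac{n\sqrt{V_s^2-V_T^2}}{2\pi V_T}\,\ln\frac{\bar R_s-R_0}{\varepsilon}\right\rceil$$

*sweeps, in total time $T_{out}+T_{spiral}$, where*

$$T_{out}=\frac{\bar R_s-\varepsilon-R_0+V_TT_{spiral}}{V_s},$$

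$$T_{spiral}=\frac{2rV_sN}{V_T(V_s+V_T)}-\frac{(\bar R_s-R_0)(1-\lambda^N)}{V_T}.$$

*Proof of Theorems 6 and 7.* Apply Theorem 1 with $g=2r$, $u=V_T$ and (10), noting that $\lambda>0$. ∎

## VI. Comparative Analysis of the Two Processes

**Corollary 1.** *Under the assumptions of Section II,*

$$\bar R_s>2\left(1-\frac{2V_T}{V_s}\right)\bar R_c ,$$

*and the spiral critical speed satisfies $V_c<V_{LB}+2V_T$.*

*Proof.* Put $v=V_s/V_T$ and $y=\alpha/\sqrt{v^2-1}$, so that $\lambda=e^{-y}$. Then

$$\frac1{1-\lambda}=\frac12+\frac12\coth\frac y2>\frac12+\frac1y .$$

Insert this in (10). Using $v\sqrt{v^2-1}>v^2-1$ and $\frac1{v+1}<\frac12<\frac2\alpha$, we obtain

$$\frac{\bar R_s}{r}>\frac{2v\sqrt{v^2-1}}{\alpha(v+1)}-\frac1{v+1}>\frac{2(v-2)}{\alpha}.$$

Since $\bar R_c=rv/\alpha$, this is the first claim. At $V_s=V_c$ we have $\bar R_s=R_0$, so $v-2<\alpha R_0/(2r)=V_{LB}/V_T$. ∎

## VII. Conclusions and Future Research Directions

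At or above the critical speed, each pincer sweep pushes the front back by a fixed distance. The critical speeds, limiting radii and expansion times of both processes follow from this fact and from an invader who runs along a vacated ray.

Our optimality statements concern these two processes only. It would be interesting to extend the argument to convex regions, with distance to the region in place of $|x|$, and to teams of odd size, for which the sensors cannot all be paired.

## Appendix A

This appendix compares Theorem 7 with the statement printed in [1]. With $c=(V_T+V_s\lambda-1+\lambda)/(V_s+V_T)$, the printed expressions are

$$N^*=\left\lceil\frac1{\ln c}\ln\frac{2rV_s(1-V_T)-\varepsilon(1-\lambda)(V_s+1)(V_s+V_T)}{(V_s+V_T)\big((R_0+r)(1-\lambda)(V_s+1)-2rV_s\big)}\right\rceil,$$

$$\begin{aligned}T^*_{spiral}={}&\frac{R_0V_s+R_0V_T+rV_T+2rV_sN^*-rV_s}{V_T(V_s+1)}-\frac{2rV_s(V_s+V_T)\,c}{V_T(V_s+1)^2(1-\lambda)}\\&-\frac{(V_s+V_T)\,c^{N^*}}{V_T(1-\lambda)(V_s+1)}\left((R_0+r)(1-\lambda)-\frac{2rV_s}{V_s+1}\right),\end{aligned}$$

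$$T^*_{out}=\frac{2r(V_s+1+V_T)}{(1-\lambda)(V_s+V_T)(V_s+1)}-\frac{R_0+2r+\varepsilon}{V_s}-\frac{r(V_s-1+\lambda V_s+\lambda)}{V_s(1-\lambda)(V_s+1)}.$$

These expressions add $1$ to a speed, so they presuppose a choice of units. Take $V_T=1$, which only fixes the unit of time. Then $c=\lambda$. Put

$$d=\frac{2rV_s}{V_s+1}=(1-\lambda)(\bar R_s+r).$$

**Number of sweeps.** The large fraction in $N^*$ equals $\varepsilon/(\bar R_s-R_0)$. Hence $N^*=N$.

**Sweep time.** The three terms of $T^*_{spiral}$ are $R_0+r+(N-1)d$, $-\lambda(\bar R_s+r)$ and $\lambda^N(\bar R_s-R_0)$. Their sum is $Nd-(\bar R_s-R_0)(1-\lambda^N)$, which is $T_{spiral}$.

**Advancement time.** The first term of $T^*_{out}$ is $\frac{(\bar R_s+r)(V_s+2)}{V_s(V_s+1)}$, and the last is $-\bar R_s/V_s$. Hence

$$T^*_{out}=\frac1{V_s}\left(\frac{\bar R_s+r}{V_s+1}-R_0-r-\varepsilon\right).$$

For $n=2$, $r=10$, $R_0=100$, $V_s=20$ and $\varepsilon=0.2$, we have $\bar R_s\approx120.88$ and $T^*_{out}\approx-5.20$. A duration cannot be negative, so the printed formula is false. Theorem 7 gives $N=30$, $T_{spiral}\approx550.7$ and $T_{out}\approx28.6$.

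The proof in [1] arrives at formulas that differ from its own statement. It uses the surplus $2r-V_T\tau(R)$, which omits the time needed to undo the inward motion of the spiral. The resulting radii tend to $2r/(1-\lambda)-r$, which exceeds the maximal radius of Theorem 6. The factor $1+u/V_s$ in (1) accounts for the omitted time.
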